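# Tunneling splitting and the relaxation time of preconditioned path integral molecular dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the preconditioned Langevin dynamics of ring polymers at low temperature, for nonconvex potentials in any dimension whose mixed second derivatives are nonpositive. Up to polynomial factors that do not depend on the number of beads, we show that the relaxation time is at least the inverse square of the quantum gap, and at most the inverse square of the smallest gap met in a sweep of a uniform field. For ferromagnetically coupled symmetric double wells on any graph the two bounds agree, so the sampler relaxes at the square of the tunneling splitting. The same results hold for worldline Monte Carlo of transverse-field Ising ferromagnets. This proves, at polynomially low temperature, the scaling law for closed paths predicted by Isakov et al.

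## 1 Introduction

The imaginary time path integral turns a quantum system at inverse temperature $\beta$ into a classical ring polymer with $N$ beads. Path integral molecular dynamics (PIMD) and path integral Monte Carlo sample this polymer. At low temperature they face two difficulties. The springs become stiff because many beads are needed, and the whole polymer has to be carried from one potential well to another.

The first difficulty is well understood. Lu, Lu and Zhou [17] used the continuum limit $N\to\infty$ to design a preconditioned mass-modified Langevin dynamics (pmmLang). They proved exponential convergence for quadratic potentials and left general potentials open. Rates independent of $N$ were then obtained by Bou-Rabee and Eberle [4] for preconditioned Hamiltonian Monte Carlo, and by Ye and Zhou [22] for pmmLang. These bounds do not describe the second difficulty. The rate in [22] is of order $e^{-4\beta M_1}$, where $M_1$ bounds the nonconvex part of the potential. Sharp Eyring–Kramers asymptotics are known for the overdamped equation [3, 7], but for a fixed potential and a fixed length in the small noise limit.

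There is a precise prediction for the true rate. Isakov et al. [13] found, numerically and by instanton calculus, that closed path simulations of double wells and Ising ferromagnets tunnel at the rate $\Delta^2$, where $\Delta$ is the splitting of the two lowest quantum levels; see also [14, 18]. This is also the scaling of physical incoherent tunneling and of adiabatic quantum annealing. The law is not expected to be universal. Hastings [12] found topological obstructions, and Andriyash and Amin [1] gave evidence that it fails exponentially for frustrated couplings. They observed that loops visiting both wells have probability of order $\beta^2\Delta^2$, and that the question, even for a nonuniform ferromagnet, is whether the dynamics can reach these loops without meeting a narrower bottleneck. Rigorous mixing bounds are available for special models [9, 10]. The polynomial time algorithm of [6] for ferromagnets samples a different representation.

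In this work we prove that ferromagnetic potentials have no such bottleneck. Let $\Delta_*$ be the smallest gap of the Hamiltonian as a uniform field is varied. We show that the relaxation time of pmmLang satisfies
$$\beta^{-C}\Delta^{-2}\le t_{\rm rel}\le\beta^{C}\Delta_*^{-2}$$
with a universal constant $C$. Here $\beta$ must exceed a polynomial in the size of the problem and in the inverse distance to the *third* level. No semiclassical limit is taken, and $\Delta$ may be exponentially small in the dimension. For coupled symmetric double wells we show that $\Delta_*=\Delta$.

The proof rests on the two ingredients of [17]. In the continuum limit a loop can be rotated by an arbitrarily small angle. In the norm given by the covariance operator, the displacement is proportional to the angle, although the loop is rough. A slow rotation can therefore be hidden in the thermal noise. Together with monotonicity, this lets us slide an instanton around the ring until it meets an anti-instanton. The argument is a stochastic counterpart of the sliding method of Berestycki and Nirenberg [2], and we carry it out on the proximal sampler of Lee, Shen and Tian [16].

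Section 2 introduces the dynamics and states the results. Section 3 proves them, and Section 4 treats multi-level (spin) systems. The equilibrium estimates are collected in the appendices.

## 2 Ring polymers in an external field

### 2.1 The quantum Hamiltonian

Let $V\in C^2(\mathbb R^d)$ and $K\ge2$. We assume the following.

**(A1)** $\partial_i\partial_{i'}V\le0$ for $i\ne i'$.

**(A2)** $V=V_0+U$, where $V_0\in C^2$ is even, $\nabla^2V_0\ge I$ and $|\nabla U|\le K$. Moreover $-K\le\nabla^2V\le K(1+|\nabla V|)$, and $|V|\le K$ on the unit ball.

Condition (A1) is empty when $d=1$. Condition (A2) puts no restriction on the number of wells. With $M(x)=\sum_ix_i$, let
$$H_h=\tfrac12\hat p^2+V(x)-hM(x).$$
Its eigenvalues are $E_0(h)<E_1(h)\le\cdots$, and its positive normalized ground state is $\psi_h$. Put $\Delta(h)=E_1(h)-E_0(h)$ and
$$\Delta=\Delta(0),\qquad\Delta_*=\min_{|h|\le3K}\Delta(h),\qquad g=\min_{|h|\le3K}\big(E_2(h)-E_0(h)\big).$$
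Always $g\ge\Delta_*>0$. We are interested in the case where levels approach each other two at a time, so that $\Delta_*$ is exponentially small and $g$ is not.

### 2.2 Preconditioned Langevin sampling

A ring polymer is $q=(q_j)_{j\in\mathbb Z_N}$ with $q_j\in\mathbb R^d$. Let $\varepsilon=\beta/N$ and $\langle q,q'\rangle=\varepsilon\sum_jq_j\cdot q_j'$. The norm $\|\cdot\|$, and gradients and Hessians in $q$, refer to this inner product. The spring matrix is $(Lq)_j=(2q_j-q_{j+1}-q_{j-1})/\varepsilon^2$.

For a field $k=(k_j)\in\mathbb R^N$ define the probability measure
$$\mu_k(dq)\propto\exp\Big(-\tfrac12\langle q,Lq\rangle-\varepsilon\sum_j\big[V(q_j)-k_jM(q_j)\big]\Big)dq .$$
Numbers are identified with constant fields. The target is $\mu_0$, and the fields serve only in the analysis. With $L^\alpha=L+\alpha$ and $\alpha,\gamma>0$, the dynamics of [17] is
$$dq=\mathbf v\,dt,\qquad d\mathbf v=-(L^\alpha)^{-1}\big(Lq+\nabla V(q)\big)dt-\gamma\mathbf v\,dt+\sqrt{2\gamma(\varepsilon L^\alpha)^{-1}}\,dB,\tag{pmmLang}$$
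where $\nabla V$ acts bead by bead. Its invariant measure is $\pi=\mu_0\otimes\mathcal N(0,(\varepsilon L^\alpha)^{-1})$.

Let $t_{\rm rel}$ be the first time at which the semigroup has norm at most $1/2$ on the mean-zero functions in $L^2(\pi)$. The dynamics then converges exponentially at rate $(\log2)/t_{\rm rel}$. Let $\lambda$ be the spectral gap of the preconditioned overdamped dynamics, that is, the best constant in
$$\lambda\operatorname{Var}_{\mu_0}F\le\mu_0\langle\nabla F,(L^\alpha)^{-1}\nabla F\rangle .$$
We measure the size of the problem by
$$\Lambda=\max\{10,\ d,\ K,\ \alpha^{\pm1},\ \gamma^{\pm1},\ 1/g,\ |\log\Delta_*|\}.$$

**Theorem 2.1.** *There are universal constants $C_0,C$ with the following property. If (A1) and (A2) hold and $\beta\ge\Lambda^{C_0}$, then for all sufficiently large $N$,*
$$\beta^{-C}\Delta^{-2}\le t_{\rm rel}\le\beta^C\Delta_*^{-2}.\tag{2.1}$$
*The same bounds hold for $1/\lambda$.*

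The bounds match whenever the system sits at its narrowest avoided crossing. This is automatic for the standard models of tunneling. Let $\Lambda_0$ be defined like $\Lambda$, with $E_2(0)-E_0(0)$ and $\Delta$ in place of $g$ and $\Delta_*$.

**Corollary 2.2.** *Let $V(x)=\sum_iW_i(x_i)-\sum_{i<i'}J_{ii'}x_ix_{i'}$ satisfy (A2), where $J_{ii'}\ge0$, each $W_i$ is even, and $W_i'$ is convex on $[0,\infty)$. There is a universal $C$ such that, for $\beta\ge\Lambda_0^{C}$ and all sufficiently large $N$,*
$$\beta^{-C}\Delta^{-2}\le t_{\rm rel}\le\beta^C\Delta^{-2}.$$

Quartic double wells are included, with $K$ polynomial in $d$, the coefficients and the inverse quartic coefficients. To obtain $V_0$, replace $W_i''$ by $\max(W_i'',1+\|J\|)$.

### 2.3 Monotonicity and the continuum limit

Below, $C$ denotes universal constants that may change from line to line. In the expression $\Lambda^C$ the constant never depends on $C_0$. Since $C_0$ is chosen last, we may assume that $\Lambda^C$ is smaller than any fixed positive power of $\beta$.

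**Spectral bounds.** Write $S_h(t)=e^{-t(H_h-E_0(h))}$ and let $|h|\le3K$. By (A2), $V-hM\ge|x|^2/4-\Lambda^C$. Trial functions in the unit ball give $E_2(h)\le\Lambda^C$. Hence
$$\hat p^2+|x|^2\le\Lambda^C(H_h-E_0(h)+1),\qquad\operatorname{Tr}S_h(1)\le e^{\Lambda^C},\tag{2.2}$$
and $E_0,E_1,E_2$ are $\Lambda^C$-Lipschitz in $h$. We can therefore fix $b=\Lambda^C\ge20\Lambda^2$ such that
$$\sum_{n\ge2}e^{-(t-1)(E_n(h)-E_0(h))}\le e^{-t/(2\Lambda)}\qquad(t\ge b).\tag{2.3}$$
The right side is at most $e^{-10\Lambda}$, whereas $\Delta_*\ge e^{-\Lambda}$.

**The covariance norm.** Let $\|q\|_{-1}^2=\langle q,(L+1)^{-1}q\rangle$ and $\|q\|_{L^1}=\varepsilon\sum_{j,i}|q_{j,i}|$. The $n$th normal mode has frequency at least $4|n|/\beta$. So the kernel of $(L+1)^{-1}$ is at most $1/\beta+\pi/4\le1$ for $\beta\ge5$, and
$$\|q\|_{-1}\le\|q\|_{L^1}.\tag{2.4}$$

**Stochastic order.** Configurations are ordered coordinatewise. For probability measures put
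$$D(\nu,\nu')=\sup\{\nu F-\nu'F:\ F\text{ increasing},\ 0\le F\le1\},$$
and write $\nu\preceq\nu'$ if $D(\nu,\nu')=0$. The quantity $D$ obeys the triangle inequality and is at most the total variation distance. Truncating an increasing function $G$ and optimizing the level gives
$$\nu G-\nu'G\le3\big[D(\nu,\nu')\,(\nu G^2+\nu'G^2)\big]^{1/2}.\tag{2.5}$$

We use the FKG inequality [21]: if a log-density has nonnegative mixed second derivatives, then increasing functions are positively correlated. In particular, multiplying such a density by an increasing function moves it up in the order $\preceq$, and a decreasing function moves it down. By (A1) this applies to every $\mu_k$. Applying it to the functions $\|\nabla f\|_\infty M\pm f$, as in [19], gives
$$\operatorname{Cov}\big(f(q_j),f(q_{j'})\big)\le\|\nabla f\|_\infty^2\operatorname{Cov}\big(M(q_j),M(q_{j'})\big).\tag{2.6}$$

Let $\bar\mu_c$ be the ring polymer measure with potential $V_0$ and constant field $c$. By the Brascamp–Lieb inequality [5], all its linear tilts have covariance at most $(L+1)^{-1}$. So each coordinate is sub-Gaussian with variance at most one. Its mean is at most $|c|\sqrt d$ in absolute value, because $\bar\mu_0$ is even and $\bar\mu_c$ is rotation invariant. For $|k|\le3K$ we have $\bar\mu_{-4K}\preceq\mu_k\preceq\bar\mu_{4K}$, and therefore
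$$\mu_k\exp(\Lambda^{-C}|q_j|)\le2.\tag{2.7}$$

**Limits.** For a piecewise constant field, expectations under $\mu_k$ converge as $N\to\infty$ to their Feynman–Kac values, by the Trotter formula. Only finitely many such expectations enter the proof. We estimate them in the limit and then take $N$ large.

If two arcs carrying fields $x,x'$ become infinitely long, we obtain a measure on open paths with boundary vectors $\psi_x,\psi_{x'}$. We call it a *line measure*. The FKG inequality, (2.6) and (2.7) pass to all these limits.

## 3 Convergence of the preconditioned dynamics

### 3.1 An auxiliary monotone chain

Since (pmmLang) does not preserve order, we first study a chain that does. Let $\kappa=K+1$. Given $q$, draw $y=q+\kappa^{-1/2}\xi$, with $\xi$ standard Gaussian for $\langle\cdot,\cdot\rangle$. Then draw the new state from
$$\mu_k(dq'\mid y)\propto e^{-\kappa\|q'-y\|^2/2}\mu_k(dq').\tag{3.1}$$
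Call the resulting kernel $P_k$. It is a marginal of a two-block Gibbs sampler, so it is self-adjoint and positive semidefinite on $L^2(\mu_k)$. Its Dirichlet form is $\mathcal D_k(F)=\mathbb E\operatorname{Var}(F\mid y)$. Let $\mathcal M(q)=\varepsilon\sum_jM(q_j)$.

**Lemma 3.1.**

(a) *$P_k$ preserves increasing functions. If $k\le k'$, then $D(\nu P_k,\nu'P_{k'})\le D(\nu,\nu')$.*

(b) *$\mathcal D_k(F)\le\mu_k\|\nabla F\|_{-1}^2$.*

(c) *$\mathrm{KL}(P_k(q,\cdot)\,\|\,P_k(q',\cdot))\le\frac12\kappa^2\|q-q'\|_{-1}^2$. Consequently, if $0\le F\le1$, then $\kappa\mathcal M-P_kF$ is increasing.*

(d) *If $0\le F\le1$ and $p>1$, then $\mathcal D_{k'}(F)\le\|d\mu_{k'}/d\mu_k\|_{L^p(\mu_k)}\,\mathcal D_k(F)^{1-1/p}$ for all $k,k'$.*

*Proof.* In (3.1), $y$ and $k$ enter only through linear tilts, so FKG gives (a). The negative log-density in (3.1) has Hessian at least $L+1$, so Brascamp–Lieb gives (b).

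For (c), use the same $\xi$ for $q$ and $q'$. The two conditional laws differ by the tilt $\kappa\langle q-q',\cdot\rangle$. Its variance is at most $\kappa^2\|q-q'\|_{-1}^2$ under every intermediate tilt. Integrating twice and using the convexity of relative entropy gives the bound. Pinsker's inequality and (2.4) then give $|P_kF(q)-P_kF(q')|\le\kappa\|q-q'\|_{L^1}$. For $q\le q'$ the right side equals $\kappa(\mathcal M(q')-\mathcal M(q))$.

For (d), let $\hat F(y)=\mu_k(F\mid y)$. The law of $y$ given $q$ does not depend on the field, so
$$\mathcal D_{k'}(F)\le\mathbb E_{k'}\big(F(q)-\hat F(y)\big)^2=\mathbb E_k\Big[\frac{d\mu_{k'}}{d\mu_k}(q)\big(F(q)-\hat F(y)\big)^2\Big].$$
Now apply Hölder's inequality and $|F-\hat F|\le1$. ∎

### 3.2 Rotating the ring polymer

Let $\theta$ shift polymers and fields forward by one bead. Since $(\theta-1)^*(\theta-1)=\varepsilon^2L$,
$$\|\theta^rq-q\|_{-1}\le|r|\varepsilon\|q\|.\tag{3.2}$$

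**Lemma 3.2.** *Let $|k|\le3K$ and $0\le s\le N$. Suppose that $\theta^rk\ge\underline k$ for all $0\le r\le s$. Then, for $n\le N$,*
$$D\big(\mu_kP_{\underline k}^n,\ \mu_{\theta^sk}\big)\le\beta^3n^{-1/2}.$$

*Proof.* Write $s=r_1+\dots+r_n$ with $0\le r_l\le\lceil N/n\rceil$, and put $k^{(l)}=\theta^{r_1+\dots+r_l}k$. Start two chains from $\mu_k$, with transitions
$$X_l\sim P_{k^{(l)}}(\theta^{r_l}X_{l-1},\cdot),\qquad Y_l\sim P_{k^{(l)}}(Y_{l-1},\cdot).$$
By induction, $X_l$ has exactly the law $\mu_{k^{(l)}}$. By the chain rule, Lemma 3.1(c), (3.2) and (2.7), the relative entropy of the trajectory $X$ with respect to $Y$ is at most
$$\tfrac12\kappa^2\sum_l(r_l\varepsilon)^2\,\mu_k\|q\|^2\le\Lambda^C\beta^3/n .$$
By Lemma 3.1(a), $\mu_kP_{\underline k}^n\preceq\operatorname{Law}(Y_n)$. Pinsker's inequality finishes the proof. ∎

### 3.3 Relaxation after a small change of the field

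Fix $|h|\le2K+1$. For parameters $0<\eta\le a$ set
$$u=h-a,\qquad v=h-\eta,\qquad w=h+a .$$
We label points of the ring by $j/N\in\mathbb R/\mathbb Z$, with arcs rounded to whole beads. We use four fields.

| field | equals $u$ on | equals $v$ on | equals $w$ on |
|---|---|---|---|
| $k$ | $[-.25,.25)$ | | $[.25,.75)$ |
| $k^-$ | $[-.25,.25)$ | $[.25,.75)$ | |
| $k^\sharp$ | $[-.25,-.15)$ | $[-.15,.25)$ | $[.25,.75)$ |
| $k'$ | $[.15,.25)$ | $[.25,.65)$ | $[.65,1.15)$ |

Near an avoided crossing, $k$ holds the two halves of the ring in different wells, while $k^-$ releases one half. The field $k'$ is $k^\sharp$ rotated by $0.4$. Note that $k^-\le k\le k^\sharp$, and that every rotation of $k^\sharp$ by an angle in $[0,0.4]$ dominates $k^-$.

Let $\mathcal M_I$ be the part of $\mathcal M$ that comes from an arc $I$, and fix $p=2\Lambda$. The following equilibrium estimates are proved in Appendix B.

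**Lemma 3.3.** *One can choose $\beta^{-2}\le\eta\le a\le\beta^{-3/4}$, invariantly under the reflection $(V,h)\mapsto(V(-\,\cdot),-h)$, so that for large $N$*
$$\Big\|\frac{d\mu_{k^-}}{d\mu_h}\Big\|_{L^p(\mu_h)}\le\beta^C,\qquad\Big\|\frac{d\mu_k}{d\mu_{k^-}}\Big\|_{L^p(\mu_{k^-})}\le\beta^C\Delta_*^{-2},\tag{3.3}$$
$$(\mu_k-\mu_{k^-})\mathcal M_{[0,.2)}\le\beta^{-8},\qquad(\mu_{k'}-\mu_{k^-})\mathcal M_{[.2,.5)}\le\beta^{-8}.\tag{3.4}$$

**Proposition 3.4.** *There is a universal $C_1$ such that, for $n=\lceil\beta^{C_1}\Delta_*^{-2}\rceil$ and large $N$,*
$$D\big(\mu_{h+\beta^{-2}}P_h^n,\ \mu_h\big)\le4\beta^{-5}.$$

*Proof.* Let $0\le F_0\le1$ be increasing and put $F=P_h^nF_0$. Then $F$ is increasing, and $\mathcal D_h(F)\le1/n$ by the spectral theorem. Let $n_1=\lceil\beta^{50}\rceil$ and $\nu=\mu_kP_{k^-}^{n_1}$.

*Step 1: the instantons annihilate in polynomial time.* By monotonicity, $\mu_{k^-}\preceq\nu\preceq\mu_k$. Hence $\nu$ obeys a moment bound like (2.7), and
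$$(\nu-\mu_{k^-})\mathcal M_{[0,.2)}\le\beta^{-8}.$$
Since $\mu_k\preceq\mu_{k^\sharp}$, Lemma 3.2 applied to $k^\sharp$ gives $D(\nu,\mu_{k'})\le\beta^{-22}$. By (2.5) and (3.4),
$$(\nu-\mu_{k^-})\mathcal M_{[.2,.5)}\le2\beta^{-8}.$$
The mirror image of $k^\sharp$ handles the other half of the ring. Thus $(\nu-\mu_{k^-})\mathcal M\le6\beta^{-8}$. Since $\kappa\mathcal M-F$ is increasing and $\mu_{k^-}\preceq\nu$,
$$\nu F-\mu_{k^-}F\le\kappa(\nu-\mu_{k^-})\mathcal M\le\beta^{-5}.\tag{3.5}$$

*Step 2: $F$ hardly changes during the annihilation.* Let $\varrho=d\mu_k/d\mu_{k^-}$, and take all norms under $\mu_{k^-}$. We have $(1-x^{n_1})^2\le n_1(1-x)$ on $[0,1]$. Therefore
$$|\mu_kF-\nu F|^2=\big|\mu_{k^-}\big[\varrho\,(1-P_{k^-}^{n_1})F\big]\big|^2\le n_1\|\varrho\|_2^2\,\mathcal D_{k^-}(F).$$
Since $\|\varrho\|_1=1$, interpolation gives $\|\varrho\|_2^2\le\|\varrho\|_p^{p/(p-1)}$. By Lemma 3.1(d) and (3.3),
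$$|\mu_kF-\nu F|^2\le\beta^C\Delta_*^{-2p/(p-1)}n^{-(1-1/p)}\le\beta^{C-C_1/2}.$$
In the last step we used $p\ge2|\log\Delta_*|$, which bounds the leftover powers of $\Delta_*$ by a constant. For $C_1$ large this gives $|\mu_kF-\nu F|\le\beta^{-5}$.

*Step 3.* Combining this with (3.5) and $k^-\le h$, we obtain
$$\mu_kF\le\mu_{k^-}F+2\beta^{-5}\le\mu_hF_0+2\beta^{-5}.$$
Let $k^+$ equal $h+\eta$ on $[-.25,.25)$ and $w$ elsewhere. Repeat Steps 1 and 2 after the reflection $q\mapsto-q$, $F\mapsto1-F(-\,\cdot)$ and a half turn of the ring. This gives $\mu_{k^+}F\le\mu_kF+2\beta^{-5}$. Finally $\mu_{h+\beta^{-2}}F\le\mu_{k^+}F$, because $k^+\ge h+\beta^{-2}$. ∎

### 3.4 Proof of Theorem 2.1

**Sweeping the field.** Let $I=\lceil2K\beta^2\rceil$ and $h_l=l\beta^{-2}$. Since $h_l\ge0$, Lemma 3.1(a) and Proposition 3.4 give $D(\mu_{h_{l+1}}P_0^n,\mu_{h_l})\le4\beta^{-5}$ for $0\le l<I$. Summing over $l$,
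$$D(\mu_{2K}P_0^{In},\mu_0)\le4I\beta^{-5}\le\beta^{-2}.\tag{3.6}$$

**Arbitrary initial states.** Let $\bar P_\pm$ be the chain of Section 3.1 for the potential $V_0$ and the field $\pm K$. The functions $KM\pm U$ are increasing. So FKG and induction on $l$ give
$$\bar P_-^l(q,\cdot)\preceq P_0^l(q,\cdot)\preceq\bar P_+^l(q,\cdot),\qquad\bar\mu_K\preceq\mu_{2K}.$$
For $V_0$ the laws (3.1) are $(\kappa+1)$-strongly log-concave. Coupling their Langevin diffusions synchronously shows that $\bar P_\pm$ contracts the Wasserstein distance $W_2$ by the factor $\kappa/(\kappa+1)$. Lemma 3.1(c) does not use (A1), so one further step converts this into a total variation bound. Hence $D(P_0^{\lceil\beta\rceil}(q,\cdot),\mu_{2K})\le\beta^{-2}$ for $\|q\|\le4\beta$.

Put $n_*=\lceil\beta\rceil+In$ and $\nu_q=P_0^{n_*}(q,\cdot)$. By (3.6) and its reflected version,
$$D(\nu_q,\mu_0),\ D(\mu_0,\nu_q)\le2\beta^{-2}\qquad\text{for }\|q\|\le4\beta.\tag{3.7}$$
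Bounding positive parts of the coordinates by the chain $\bar P_+$, and negative parts by $\bar P_-$, we also get
$$(\nu_q\|\cdot\|^2)^{1/2}\le\|q\|/8+\beta\qquad\text{for all }q.\tag{3.8}$$

**The spectral gap.** Let $F$ be increasing, with $\mu_0F=0$ and $|F(q)|\le\beta+\|q\|$. For $\|q\|\le4\beta$, (2.5), (3.7) and (3.8) give $|\nu_qF|\le C\le\beta/2$. For $\|q\|>4\beta$, (3.8) gives $|\nu_qF|\le2\beta+\|q\|/8$. In both cases
$$|P_0^{n_*}F(q)|\le\tfrac12(\beta+\|q\|).$$
The function $P_0^{n_*}F$ is again increasing with mean zero, so we can iterate. It follows that the spectral measure of $F$ is supported in $[0,2^{-1/n_*}]$.

Every Lipschitz function is a difference of increasing Lipschitz functions, so such $F$ span a dense subspace of the mean-zero functions. Thus $P_0$ has gap at least $1/(2n_*)$. By Lemma 3.1(b),
$$1/\lambda\le2\max(1,\alpha)\,n_*\le\beta^C\Delta_*^{-2}.\tag{3.9}$$

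**The underdamped dynamics.** In the variable $z=(\varepsilon L^\alpha)^{1/2}q$, (pmmLang) is the standard kinetic Langevin dynamics for a potential $\Phi$. The measure $e^{-\Phi}$ has spectral gap $\lambda$, and $\nabla^2\Phi\ge-R^2$ with $R^2=K/\alpha$. By (A2), $\Phi$ grows at least quadratically, and $|\nabla^2\Phi|$ is bounded by a multiple of $1+|\nabla\Phi|$.

Under these conditions, Theorem 1 of Cao, Lu and Wang [8] gives exponential decay in $L^2(\pi)$ with a universal prefactor. The rate is at least $\gamma\lambda/[C(\sqrt\lambda+R+\gamma)^2]$.

The uncertainty principle and (2.2) show that one coordinate of one bead has variance at least $\Lambda^{-C}$. With this test function, $\lambda\le\Lambda^C$. Hence $t_{\rm rel}\le\Lambda^C/\lambda$. In view of (3.9), it remains only to bound $t_{\rm rel}$ from below.

**The lower bound.** In equilibrium, $\mathbf v$ is independent of $q$ and $\mathbb E|\mathbf v_j|^2\le\Lambda^C$. The same test function therefore gives $t_{\rm rel}\ge\Lambda^{-C}$. This suffices if $\Delta\ge\beta^{-2}$, so assume $\Delta<\beta^{-2}$.

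Consider $n'=\lfloor\beta/b\rfloor$ equally spaced points $x_l$ of the continuous loop. Their density is $\prod_lB(x_l,x_{l+1})/\operatorname{Tr}B^{n'}$, where $B=S_0(\beta/n')$ and $1\le\operatorname{Tr}B^{n'}\le3$. By Lemma A.1,
$$B=\varphi_+\otimes\varphi_++\varphi_-\otimes\varphi_-+\rho,\qquad\langle\varphi_+,\varphi_-\rangle+\|\rho\|_{HS}\le Cb\Delta,$$
with nonnegative unit vectors $\varphi_\pm$.

Expand the product. Call a *defect* either a bond that carries $\rho$, or a point where a $+$ bond meets a $-$ bond. There are at most $(4n')^r$ terms with $r\ge1$ defects, and each has $L^1$ norm at most $(Cb\Delta)^r$. So the terms with $r\ge2$ contribute at most $C\beta^2\Delta^2$.

Because the ring is closed, a term with $r\le1$ uses only one sign. In such a term all points except at most two are independent, with common density $\varphi_+^2$ or $\varphi_-^2$. Let $\bar f$ be the average over the points of the function $f$ from Lemma A.1. Hoeffding's inequality gives
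$$\mathbb P(0.3\le\bar f\le0.7)\le C\beta^2\Delta^2+Ce^{-n'/C}\le C\beta^2\Delta^2.\tag{3.10}$$
It also shows that each of the events $\{\bar f<0.3\}$ and $\{\bar f>0.7\}$ has probability greater than $1/4$. Both facts persist for large $N$.

Let $F=\chi(\bar f)$, where $\chi$ is smooth and rises from $0$ to $1$ on $[0.4,0.6]$. Then $\operatorname{Var}F\ge1/16$. Along the stationary dynamics, (3.10) gives
$$\mathbb E\big|F(q(t))-F(q(0))\big|\le t\,\mathbb E|\langle\nabla F,\mathbf v\rangle|\le t\Lambda^C\beta^2\Delta^2 .$$
The autocorrelation of $F$ therefore cannot halve before the time $\Lambda^{-C}\beta^{-2}\Delta^{-2}$. ∎

### 3.5 Proof of Corollary 2.2

Consider the line measure with constant field $h$. By (2.6) and the density of Lipschitz functions, $\Delta(h)$ is exactly the exponential decay rate of $\operatorname{Cov}(M(q(0)),M(q(\tau)))$.

For the potentials in question, the GHS inequality [11] states that third cumulants are nonpositive when $h\ge0$. This covariance therefore decreases with $h\ge0$. So the even function $\Delta(h)$ increases with $|h|$, and $\Delta_*=\Delta$.

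It remains to bound $g$. Let $\beta_0=\Lambda_0^{C_0}$ and $s_0=\beta_0^{-1/2}$. For $|h|\le s_0$, Lipschitz continuity gives $E_2(h)-E_0(h)\ge1/(2\Lambda_0)$.

For $|h|\ge s_0$ we claim that $\Delta(h)\ge\Delta(s_0)\ge1/\beta_0$. This is clear if $\Delta\ge1/\beta_0$. Otherwise apply Lemma A.2 at $h=0$ with $\Lambda_0,\beta_0$ in place of $\Lambda,\beta$. This is legitimate because its proof uses the two gap bounds only at that field. It gives $\Delta(s_0)\ge\Lambda_0^{-C}s_0-\Lambda_0^Cs_0^2\ge1/\beta_0$. Hence $\Lambda\le\beta_0$, and Theorem 2.1 applies. ∎

## 4 Worldline dynamics for multi-level systems

We now consider $d\ge2$ coupled two-level systems. On $\ell^2(\{-1,1\}^d)$ let
$$H_h=-\sum_iX_i+V(x)-hM(x),$$
where $X_i$ flips spin $i$. We assume that $|V|\le K$ and $V(x\wedge y)+V(x\vee y)\le V(x)+V(y)$. This includes ferromagnetic Ising models on any graph, with longitudinal fields of arbitrary signs. Define $\Delta_*$ and $g$ by minimizing over all real $h$, and define $\Lambda,\Lambda_0$ without $\alpha,\gamma$.

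The ring polymer becomes a family of $d$ periodic worldlines $q_i:[0,\beta]\to\{-1,1\}$. The measure $\mu_k$ has density proportional to $\exp(-\int(V-kM)\,d\tau)$ with respect to independent rate-one flips, conditioned to close up. It satisfies FKG, as do its Trotter approximations.

The heat-bath dynamics [15] resamples each worldline, at rate one, from its conditional law given the others. Its generator is $\sum_i(Q_i-1)$, where the $Q_i$ are the corresponding conditional expectations.

**Theorem 4.1.** *There are universal $C_0,C$ such that the heat-bath dynamics for $\mu_0$ satisfies (2.1) whenever $\beta\ge\Lambda^{C_0}$. If $V=-\sum J_{ii'}x_ix_{i'}$ with $J_{ii'}\ge0$, the conclusion of Corollary 2.2 holds.*

*Proof.* We follow Section 3 with the monotone, positive semidefinite kernel $P_k=Q_1\cdots Q_d\cdots Q_1$. Since $|M|\le d$ and $\operatorname{Tr}S_h(1)\le2^d$, the appendices apply uniformly in $h\in\mathbb R$. In Lemma A.1 no mollification is needed, since (2.6) holds with constant one for any $f$ with values in $[0,1]$. Four points need a new argument.

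*Dirichlet forms.* Let $\mathcal G_k(F)=\sum_i\|(1-Q_i)F\|^2$, and put $F^{(i)}=Q_i\cdots Q_1F$. Then $\mathcal D_k(F)=\sum_i\|F^{(i-1)}-F^{(i)}\|^2$, and
$$\|(1-Q_i)F\|\le\|F-F^{(i)}\|\le\sum_{i'\le i}\|(1-Q_{i'})F\|.$$
Hence $d^{-2}\mathcal G_k\le\mathcal D_k\le4d^2\mathcal G_k$, which replaces Lemma 3.1(b). The proof of Lemma 3.1(d) applies to each term of $\mathcal G_k$, so (d) holds with an extra factor $\Lambda^C$.

*Rotation.* Run the forward sweep from $q$ and from $q'$. Given the worldlines already updated, the two laws of the next one differ by a tilt of supremum norm at most $2K\|q-q'\|_{L^1}$. The chain rule gives
$$\mathrm{KL}(P_k(q,\cdot)\,\|\,P_k(q',\cdot))\le\Lambda^C\|q-q'\|_{L^1}^2 .$$
This replaces Lemma 3.1(c), with $\kappa=\Lambda^C$.

A rotation by time $t$ moves $q$ by at most $2t\mathcal J(q)$ in $L^1$, where $\mathcal J$ is the number of flips. The expectation $\mu_ke^{\mathcal J}$ is a ratio of partition functions with transverse fields $e$ and $1$. It is at most $e^{4\beta d}$ when $k$ is within distance one of a constant. So $\mu_k\mathcal J^2\le C\beta^2d^2$, and Lemma 3.2 follows.

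*Initial states.* Take $h=\beta^2$ and subtract the diagonal entry of $H_h$ at the all-plus state. On the orthogonal complement of that state the operator is then at least $h$, and the coupling to it has norm $\sqrt d$. So the ground energy lies in $[-d/h,0]$ and the next level is at least $h$. It follows that $\mu_h(q\equiv1)\ge1-2d/\beta$.

We sweep down from this field in $\lceil\beta^4\rceil$ steps, with total error at most $(2d+5)/\beta$, and likewise up from $q\equiv-1$. Thus $\beta^C\Delta_*^{-2}$ steps of $P_0$ halve the oscillation of every bounded increasing function. This gives the gap as before.

*Lower bound.* The generator has norm at most $d$, so we may assume $\Delta<\beta^{-2}$. By its construction, $\varphi_-$ satisfies $\|(H_0-E_0(0))\varphi_-\|\le C\Delta$. Since $\varphi_-\ge0$, restricting this relation to any set $A'$ shows that the norm of $\varphi_-$ on the neighbors of $A'$ is at most $\Lambda^C(\|1_{A'}\varphi_-\|+\Delta)$.

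Apply this ten times, starting from $A=\{\varphi_+>\varphi_-\}$. We find that $f=(1-\operatorname{dist}(\cdot,A)/10)_+$, with the Hamming distance, separates $\varphi_\pm^2$ as in Lemma A.1. One update changes $\bar f$ by at most $0.1$. Hence (3.10) gives $\mathcal G_0(\chi(\bar f))\le Cd\beta^2\Delta^2$.

The last assertion follows as in Section 3.5, from the GHS inequality for Ising spins. ∎

For example, the open Ising chain with fixed coupling $J>1$ has $\Delta$ of order $J^{-d}$, while $E_2-E_0$ stays bounded below [20]. For any sufficiently large polynomial $\beta=\beta(d)$, its relaxation time is therefore $J^{2d}$ up to polynomial factors in $d$.

## 5 Conclusion

For ferromagnetic systems, the low-temperature relaxation of a closed path integral is controlled by the three lowest quantum levels. If the gap stays polynomially large along the field sweep, the sampler relaxes in polynomial time. At the narrowest avoided crossing it relaxes in time $\Delta^{-2}$, up to polynomial factors.

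The constants $C_0$ and $C$ are large, and we have not quantified the required number of beads or the time discretization error. Because of the factor $\beta^C$, the exponent $2$ is identified in the range $\log\beta\ll\log(1/\Delta)$. Bounds uniform as $\beta\to\infty$, and the rate $\Delta$ predicted in [13] for open paths, are not addressed here.

## Appendix A. The tunneling doublet

Throughout this appendix, $|h|\le2K+1$ and $\Delta(h)\le\beta^{-1/2}$. Let $\Pi$ be the projection onto the two lowest eigenvectors of $H_h$, and let $\delta=b\Delta(h)$. Let $B=S_h(b')$ for some $b'\in[b,2b]$. By (2.3), $\|B-\Pi\|_{HS}\le3\delta$.

**Lemma A.1.** *There are nonnegative unit vectors $\varphi_\pm$, within distance $C\delta$ of the range of $\Pi$, such that*
$$\langle\varphi_+,\varphi_-\rangle+\|B-\varphi_+\otimes\varphi_+-\varphi_-\otimes\varphi_-\|_{HS}\le C\delta .$$
*There is also $f:\mathbb R^d\to[0,1]$ with $|\nabla f|\le\Lambda^C$, $\int f\varphi_+^2\ge0.9$ and $\int f\varphi_-^2\le0.1$.*

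*Proof.* Move along the unit circle of the range of $\Pi$ from $\psi_h$ to $-\psi_h$. On the way we meet a vector $\zeta$ whose positive and negative parts $\zeta_\pm$ have equal norms. Since $\Pi^\perp\zeta_+=\Pi^\perp\zeta_-$ and the kernel of $B$ is nonnegative,
$$-\|\Pi^\perp\zeta_\pm\|^2=\langle\zeta_+,\Pi\zeta_-\rangle\ge\langle\zeta_+,B\zeta_-\rangle-3\delta\ge-3\delta .$$
So the vectors $\sqrt2\,\Pi\zeta_\pm$ have Gram matrix $I+O(\delta)$. They are within $C\delta$ of the nonnegative vectors $\varphi_\pm=B\zeta_\pm/\|B\zeta_\pm\|$. This proves the first claim.

Let $A=\{\varphi_+>\varphi_-\}$. Both $\int_A\varphi_-^2$ and $\int_{A^c}\varphi_+^2$ are at most $\langle\varphi_+,\varphi_-\rangle$. By (2.2), $\|\nabla(\varphi_\pm^2)\|_{L^1}\le\Lambda^C$. So we may take for $f$ a mollification of $1_A$ at scale $\Lambda^{-C}$. ∎

Let $m_-$ and $m_-+m$, with $m\ge0$, be the eigenvalues of $\Pi M\Pi$ on the range of $\Pi$. Let $e_-$ and $e_+$ be the corresponding unit eigenvectors.

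**Lemma A.2.** *We have $\Lambda^{-C}\le m\le\Lambda^C$. For $0<|s|\le\beta^{-1/2}$, with $r(s)=\Delta(h)+\Lambda^Cs^2$ and $s_+=\max(s,0)$,*
$$|E_0(h+s)-E_0(h)+m_-s+ms_+|\le r(s),\qquad\Delta(h+s)\ge m|s|-r(s),$$
$$1-\langle\psi_{h+s},e_{\operatorname{sgn}s}\rangle^2\le\frac{r(s)}{m|s|},\qquad\|\Pi^\perp\psi_{h+s}\|^2\le4\Lambda r(s).$$

*Proof.* The upper bound on $m$ follows from (2.2). For $G=M$ or $G=f$, the covariance of $G$ at two antipodal points of a loop of length $2b'$ is
$$\frac{\operatorname{Tr}GBGB}{\operatorname{Tr}B^2}-\Big(\frac{\operatorname{Tr}GB^2}{\operatorname{Tr}B^2}\Big)^2=\frac{m_G^2}4+O(\Lambda^C\delta).$$
Here $m_G$ is the difference of the two eigenvalues of $\Pi G\Pi$. Lemma A.1 gives $m_f\ge0.7$. Hence (2.6) gives $m=m_M\ge\Lambda^{-C}$.

On the range of $\Pi^\perp$, (2.2) gives $H_{h+s}-E_0(h)+m_-s\ge1/(2\Lambda)$. Estimating the off-diagonal blocks by Cauchy–Schwarz, we get
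$$H_{h+s}-E_0(h)+m_-s\ \ge\ -sm\,e_+\otimes e_++\frac{\Pi^\perp}{4\Lambda}-\Lambda^Cs^2 .$$
The right side has lowest eigenvalue $-ms_+-\Lambda^Cs^2$, with eigenvector $e_{\operatorname{sgn}s}$. Its next eigenvalue is higher by $m|s|$. The same vector, used as a trial function, bounds the lowest eigenvalue of the left side by $-ms_++\Delta(h)$. The min–max principle now gives the first two estimates. Evaluating the operator inequality on $\psi_{h+s}$ gives the other two. ∎

Write $O(x,x')=\langle\psi_x,\psi_{x'}\rangle>0$.

**Lemma A.3.** *If $x$ and $x'$ are within $\beta^{-3/4}$ of $h$, then $O(x,x')\ge\Delta_*/20$.*

*Proof.* We may assume that $O(x,x')\le1/20$. By continuity, there is a $z$ between $x$ and $x'$ with $O(x,z)=O(z,x')$. By Lemma A.2, the three ground states are within $0.01$ of the two-dimensional range of $\Pi$. Since $\psi_x$ and $\psi_{x'}$ are almost orthogonal,
$$c_0:=O(x,z)O(z,x')\ge1/4 .$$
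Consider the nonnegative function
$$c(t)=\langle\psi_x,S_z(t)\psi_{x'}\rangle=c_0+c_1e^{-t\Delta(z)}+c_2(t),\qquad|c_2(t)|\le e^{-t/\Lambda}.$$
Eliminating $c_1$,
$$c(2b)\ge c(2b)-e^{-b\Delta(z)}c(b)\ge\tfrac14\big(1-e^{-b\Delta(z)}\big)-2e^{-b/\Lambda}\ge\Delta_*/10 .$$

On the other hand, $O(x,x')=\langle\psi_x,S_x(2b)\psi_{x'}\rangle$. So $c(2b)/O(x,x')$ is the expectation, under a line measure, of
$$\exp\Big((z-x)\int_0^{2b}M(q(\tau))\,d\tau+2b\big(E_0(z)-E_0(x)\big)\Big).$$
Since $b|z-x|\le\Lambda^C\beta^{-3/4}$, Jensen's inequality and (2.7) bound this expectation by $2$. ∎

## Appendix B. Proof of Lemma 3.3

We work in the continuum limit.

**Choice of parameters.** Let $\ell=200\beta^{-1}\log\beta$, so that $e^{-\beta\ell/20}=\beta^{-10}$. Put $\omega=\min\{O(u,w),O(v,w)\}$.

If $\Delta(h)\ge2\ell$, take $a=\eta=\beta^{-2}$ and set $m=m_-=0$. By Lipschitz continuity, the gaps at $u,v,w$ are at least $\ell$. The corresponding ground states have $H_h$-energy at most $E_0(h)+\Lambda^C\beta^{-2}$. They are therefore close to $\psi_h$, and all their overlaps exceed $1/2$.

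If $\Delta(h)<2\ell$, take $a=\beta^{-3/4}$ and $\eta=12\ell/m$. In Lemma A.2 we then have $r(s)\le3\ell$ for $|s|\le2pa$. So both $\psi_u$ and $\psi_v$ make an angle of at most $\pi/6$ with the line of $e_-$. Moreover $\Delta(v)\ge9\ell$ and $\Delta(u),\Delta(w)\ge\Lambda^{-C}\beta^{-3/4}$. Lemma A.3 gives $\omega\ge\Delta_*/20$.

In both cases,
$$O(u,v)\ge\tfrac12,\qquad\omega\ge\Lambda^{-C}\Delta_*,\qquad\Delta(v)\ge\ell,\qquad m\eta\le12\ell,\tag{B.1}$$
$$|E_0(h+s)-E_0(h)+m_-s+ms_+|\le3\ell\qquad(|s|\le2pa).\tag{B.2}$$
By (2.3), we also have the following trace norm bounds for $t\ge\beta/20$:
$$\|S_v(t)-\psi_v\otimes\psi_v\|_1\le2\beta^{-10},\qquad\|S_x(t)-\psi_x\otimes\psi_x\|_1\le8\beta^{-10}\omega^2\quad(x=u,w).\tag{B.3}$$

**Proof of (3.3).** Define
$$Z(s,s')=e^{\beta E_0(h)-\beta m_-(s+s')/2}\operatorname{Tr}\big[e^{-\beta H_{h+s}/2}e^{-\beta H_{h+s'}/2}\big].$$
By (B.2) and $\operatorname{Tr}S_x(\beta/2)\le3$,
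$$\beta^{-C}O(h+s,h+s')^2\le Z(s,s')\,e^{-\beta m(s_++s_+')/2}\le\beta^C .$$
The prefactor in $Z$ cancels from the two norms in (3.3), which are therefore
$$\frac{Z(-pa,-p\eta)^{1/p}Z(0,0)^{1-1/p}}{Z(-a,-\eta)}\le\beta^C$$
and
$$\frac{Z(-a,-\eta+p(a+\eta))^{1/p}Z(-a,-\eta)^{1-1/p}}{Z(-a,a)}\le\beta^Ce^{\beta m\eta/2}\omega^{-2}.$$
By (B.1), the last expression is at most $\beta^C\Delta_*^{-2}$.

**Proof of (3.4).** We show that at each point of the relevant arc the two means of $M$ differ by $O(\Lambda^C\beta^{-10})$. Each mean is a ratio of two traces. The inserted operator $M$ costs only a factor $\Lambda^C$, since $\|MS_x(1)\|\le\Lambda^C$ by (2.2).

A point of $[0,.2)$ is at distance at least $.05$ from both ends of the arc on which $k=k^-=u$. By (B.3) we may replace the propagators on both sides of it by $\psi_u\otimes\psi_u$. The resulting denominators are at least $\omega^2/4$. So both means equal $\langle\psi_u,M\psi_u\rangle+O(\Lambda^C\beta^{-10})$.

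Now take a point of $[.2,.5)$. On this arc $k'=k^-$, and the propagator is $T=S_u(.05\beta)S_v(.25\beta)$. Let $T_M$ be the same product with $M$ inserted at the point. For $k^-$, (B.1) and (B.3) show that the mean is
$$\frac{\langle\psi_u,T_M\psi_v\rangle}{O(u,v)}+O(\Lambda^C\beta^{-10}).\tag{B.4}$$

For $k'$, apply (B.3) on the arcs $[.15,.2)$ and $[.65,1.15)$. With $t=.075\beta$, the numerator becomes
$$O(u,w)\,\langle\psi_u,T_MS_v(2t)\psi_w\rangle+O(\Lambda^C\beta^{-10}\omega^2),$$
and the denominator is the same with $T$ in place of $T_M$.

The first bound in (B.3) is too weak here, since $\omega$ may be exponentially small. Instead put $\sigma=e^{-t\Delta(v)}\le\beta^{-10}$. Comparing components along the two lowest eigenvectors of $H_v$ gives
$$S_v(2t)\psi_w=(1-\sigma)O(v,w)\psi_v+\sigma S_v(t)\psi_w+O(e^{-t/\Lambda}).\tag{B.5}$$
The first term of (B.5) yields the ratio in (B.4), and contributes at least $\omega^2/3$ to the denominator. The last term is negligible. For the middle term we claim that
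$$\langle\psi_u,S_v(t')\psi_w\rangle\le O(u,v)O(v,w)\qquad(t'\ge0).\tag{B.6}$$

To see this, consider the line measure with constant field $v$. The function $\exp((u-v)\int_{-R}^0M)$ is decreasing, and $\exp((w-v)\int_{t'}^{t'+R}M)$ is increasing. So FKG gives
$$\langle\psi_v,S_u(R)S_v(t')S_w(R)\psi_v\rangle\le\langle\psi_v,S_u(R)\psi_v\rangle\,\langle\psi_v,S_w(R)\psi_v\rangle .$$
Letting $R\to\infty$ proves (B.6).

It follows that $0\le\langle\psi_u,TS_v(t)\psi_w\rangle\le O(u,v)O(v,w)$. By (2.7) for line measures, replacing $T$ by $T_M$ costs at most a factor $\Lambda^C$. The middle term of (B.5) thus changes the mean by $O(\Lambda^C\sigma)$. So (B.4) is also the mean under $\mu_{k'}$. Integrating over the arcs proves (3.4). ∎
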